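# Sharp Regularity Bounds for Interpolants of λ-Regular Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution is λ-regular if, under Gaussian noise of any variance $\tau^2$, every posterior covariance is at most $\lambda\tau^2$. Benton, Deligiannidis and Doucet proved error bounds for flow matching by assuming that all interpolants $\alpha_tX_0+\beta_tX_1$ are λ-regular. We ask whether this follows from regularity of the two endpoints. For $\lambda=1$ it does, by Prékopa's theorem. We show that on the real line it does for every λ, up to a constant factor, and that in dimension $d\ge2$ it fails for every $\lambda>1$. For bounded data, the regularity constant of a sum at a small noise level $\tau$ is $O(\lambda d\log(1/\tau))$. The logarithm is necessary for all $d\ge2$, and the general form of our bound is sharp in all parameters for $d\ge5$. Although the assumption can fail, we prove that the flow matching error bound holds with unchanged exponents when only the endpoints are regular.

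## 1 Introduction

Flow matching transports a distribution $\pi_0$ to a distribution $\pi_1$ by learning the mean velocity of a noisy interpolation between independent samples $X_0\sim\pi_0$ and $X_1\sim\pi_1$ (Lipman et al., 2023; Liu et al., 2023; Albergo et al., 2023). Benton et al. (2024) showed that the Wasserstein error of this procedure is polynomial in the training error, under a condition which they call λ-regularity. The condition covers log-concave distributions and many multimodal ones.

It enters their results in two forms. When the reference distribution is Gaussian, only the data need to be regular (their Assumption 4′). For two general endpoints, $\alpha_tX_0+\beta_tX_1$ must be regular for every $t$ (their Assumption 4). The second form is a hypothesis on a continuum of convolutions, so it is natural to ask:

*Is the sum of two independent λ-regular random vectors regular?*

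The 1-regular distributions are exactly the log-concave ones, and these are closed under convolution (Prékopa, 1973). The question is therefore whether Prékopa's theorem survives this scale-invariant relaxation of log-concavity.

Our answer has three parts. On the line, the sum is always $(1+4\pi\sqrt{\lambda-1})^2$-regular. In the plane, for every $\lambda>1$, there are two compactly supported λ-regular densities whose convolution is not $\lambda'$-regular for any $\lambda'$. In general, if one summand lies in a ball of radius $r$, then the regularity constant of the sum at noise level $\tau$ is at most a universal multiple of
$$
\lambda d\,\log\Big(2+\frac{(\lambda-1)r^2}{\lambda^2d\,\tau^2}\Big),
$$
and this order is attained whenever $d\ge5$ and the fraction exceeds a universal constant. We then remove the assumption on the interpolants from the error bound of Benton et al. (2024).

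### 1.1 Related work

**Regularity of velocity fields:** Lipschitz estimates for flow matching have been obtained under curvature or Gaussian smoothing assumptions (Gao et al., 2024; Daniels, 2025), under covariance asymptotics (Kunkel, 2025), and for Hölder perturbations of strongly log-concave targets (Stéphanovitch, 2026). Covariance bounds that hold for all tilts of a measure also underlie the localization schemes of Chen & Eldan (2022). We are not aware of earlier work on convolutions of two general λ-regular distributions.

**Relaxations of log-concavity:** A distribution in a ball of radius $R$ has regularity constant at most $R^2/\tau^2$ at noise level $\tau$ (see Bardet et al., 2018). To our knowledge, this was the only bound available for the sum of two bounded λ-regular vectors with $\lambda>1$. Brigati & Pedrotti (2024) bound the posterior covariances of log-Lipschitz perturbations of strongly log-concave measures. Closest to our question, Chaintron et al. (2025) study the preservation of weak log-concavity under heat flows, conditioning and marginalisation, and Saumard (2019) studies convolutions of bi-log-concave laws on the line. These notions constrain the density pointwise. A λ-regular density can vanish or be unbounded inside its support, and our examples use both possibilities.

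## 2 Background on flow matching and λ-regularity

Throughout, $Z$ is a standard Gaussian vector independent of all other variables, and $c,C$ are positive universal constants. For a random vector $W$ in $\mathbb R^d$ with law $\mu$, set
$$
\Lambda_W(\tau)=\tau^{-2}\sup_{x\in\mathbb R^d}\big\|\operatorname{Cov}(W\mid W+\tau Z=x)\big\|_{\rm op}.
$$

**Definition 1** (Benton et al., 2024). For $\lambda\ge1$, $W$ is *λ-regular* if $\Lambda_W(\tau)\le\lambda$ for all $\tau>0$.

The conditional law above is the tilt
$$
\mu_{p,\theta}(dw)\propto e^{\theta\cdot w-p\|w\|^2/2}\mu(dw),
$$
with $p=\tau^{-2}$ and $\theta=px$. Thus λ-regularity says that $\operatorname{Cov}(\mu_{p,\theta})\preceq(\lambda/p)I_d$ for all $p>0$ and all $\theta$. It is preserved by scalings and isometric embeddings. For independent $W_1,W_2$ we have $\Lambda_{(W_1,W_2)}=\max(\Lambda_{W_1},\Lambda_{W_2})$. We write
$$
\delta=1-1/\lambda .
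$$
If $W+\tau Z$ has density proportional to $e^{-U}$ and $b(x)$ is the mean of $\mu_{p,px}$, then differentiation gives
$$
\nabla U(x)=p\,(x-b(x)),\qquad \nabla^2U(x)=pI_d-p^2\operatorname{Cov}(\mu_{p,px}).\tag{1}
$$

Now let $X_0\sim\pi_0$ and $X_1\sim\pi_1$ be independent, with $\|X_0\|,\|X_1\|\le R$. For continuously differentiable $\alpha,\beta,\gamma$ on $[0,1]$ with $\gamma>0$, the interpolant and its velocity field are
$$
\tilde X_t=\alpha_tX_0+\beta_tX_1+\gamma_tZ,\qquad v^X(x,t)=\mathbb E[\partial_t\tilde X_t\mid\tilde X_t=x].
$$
Let $\tilde\pi_t$ be the law of $\tilde X_t$. We call a differentiable field $\hat v$ *ε-accurate* if
$$
\int_0^1\mathbb E\|\hat v(\tilde X_t,t)-v^X(\tilde X_t,t)\|^2\,dt\le\varepsilon^2
$$
and both fields generate unique flows which are continuously differentiable in the starting point and in both times. Let $\hat\pi_1$ be the image of $\tilde\pi_0$ under the flow of $\hat v$.

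**Proposition 1** (Benton et al., 2024, Theorem 1 and inequality (5)).

(i) *If $\hat v$ is ε-accurate and $L_t$-Lipschitz in $x$, then $W_2(\hat\pi_1,\tilde\pi_1)\le\varepsilon\exp\{\int_0^1L_t\,dt\}$.*

(ii) *If $\ell_t\ge\max\{1,\Lambda_{\alpha_tX_0+\beta_tX_1}(\gamma_t)\}$, then $v^X(\cdot,t)$ is Lipschitz with constant*
$$
K_t=\ell_t\frac{|\dot\gamma_t|}{\gamma_t}+\ell_t^{1/2}R\,\frac{|\dot\alpha_t|+|\dot\beta_t|}{\gamma_t}.\tag{2}
$$

Part (ii) is stated there with $\ell_t=\lambda$, but its proof uses regularity only at the noise level $\gamma_t$.

We also use the following classical facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** For a density $e^{-\Phi}$ on an interval with $\Phi''>0$, we have $\operatorname{Var}(h)\le\mathbb E[h'^2/\Phi'']$. If a density on $\mathbb R^d$ is a log-concave function times $e^{-k\|x\|^2/2}$, its covariance is at most $k^{-1}I_d$ (Brascamp & Lieb, 1976). Applying this to linear tilts gives $\mathbb Ee^{s\xi}\le e^{s^2/(2k)}$ for each centred marginal $\xi$ in a unit direction. Averaging over $s\sim\mathcal N(0,k/2)$ then gives $\mathbb Ee^{k\xi^2/4}\le\sqrt2$.
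- **(F3)** Every log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c\|x\|}$ (see Kim & Samworth, 2016).
- **(F4)** Suppose a measure has an everywhere finite Laplace transform and is not supported on a hyperplane. Then the map sending $\theta$ to the mean of its tilt by $e^{\theta\cdot w}$ is a diffeomorphism onto the interior of the convex hull of its support (Barndorff-Nielsen, 1978).

## 3 Main results

We first show that a λ-regular distribution is close to log-concave at each noise level. We use this to prove closure under convolution on the line. We then give the planar counterexample, and finally determine how much regularity a sum can lose.

### 3.1 A family of nearly convex potentials

**Lemma 1.** *Let $W$ be λ-regular in $\mathbb R^d$, and let $\Omega$ be the relative interior of the convex hull of its support. There are smooth functions $F_p:\Omega\to\mathbb R$, for $p>0$, such that:*

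(a) *$F_p(b)+\frac{\delta p}2\|b\|^2$ is convex;*

(b) *$F_q\le F_p\le F_q+\frac{\lambda d}2\log(p/q)$ whenever $0<q\le p$;*

(c) *$W+p^{-1/2}Z$ has density proportional to $e^{-U}$, where $U(x)=\min_{b\in\Omega}\{F_p(b)+\frac p2\|x-b\|^2\}$, and the minimum is attained at $b(x)$.*

*Proof.* For a point mass take $F_p=0$. Otherwise we work in the affine hull of the support, since Pythagoras' theorem extends (c) from there to all $x$. So we may assume that $\Omega$ is open. Define
$$
\mathcal L_p(\theta)=\log\int e^{\theta\cdot w-p\|w\|^2/2}\mu(dw),\qquad F_p(b)=\sup_\theta\{\theta\cdot b-\mathcal L_p(\theta)\}-\tfrac p2\|b\|^2 .
$$
By (F4), the supremum is attained at the unique $\theta$ for which $\mu_{p,\theta}$ has mean $b$, and this $\theta$ is smooth in $(p,b)$. Let $A\preceq(\lambda/p)I_d$ be the covariance of that tilt. Then
$$
\nabla^2F_p(b)=A^{-1}-pI_d\succeq-\delta pI_d,\qquad \partial_pF_p(b)=\tfrac12\operatorname{tr}A\in\Big[0,\frac{\lambda d}{2p}\Big].
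$$
These give (a) and (b). For (c), take $U(x)=\frac p2\|x\|^2-\mathcal L_p(px)$ and apply Legendre duality. ∎

The function $F_p$ is a finite-dimensional version of the effective average action of Wetterich (1993), and the formula for $\partial_pF_p$ is his flow equation. Part (c) is the proximal representation of the posterior mean (Gribonval, 2011). Regularity adds a trade-off: we can divide the negative curvature in (a) by any factor, at an additive cost which is logarithmic in that factor.

Curvature bounds pass through the minimum in (c). Suppose that $F-\frac k2\|\cdot\|^2$ is convex for some $k>-p$. Then
$$
x\mapsto\inf_b\Big\{F(b)+\frac p2\|x-b\|^2\Big\}-\frac{kp}{2(p+k)}\|x\|^2\quad\text{is convex}.\tag{3}
$$
Indeed, $k\|b\|^2+p\|x-b\|^2-\frac{kp}{p+k}\|x\|^2=(p+k)\|b-\frac p{p+k}x\|^2$, so the function in (3) is a partial infimum of a jointly convex function.

For a radius $r$ and a noise level $\tau$, define
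$$
\kappa=\frac{\delta r^2}{\lambda d\,\tau^2}=\frac{(\lambda-1)r^2}{\lambda^2d\,\tau^2}.\tag{4}
$$

**Corollary 1.** *If $W$ is λ-regular and $\|W\|\le r$, then the density of $W+\tau Z$ lies between $h$ and $(1+\kappa)^{\lambda d}h$ for some log-concave function $h$.*

*Proof.* Take $p=\tau^{-2}$ and $q=p/(1+\kappa)$. The difference between $F_p$ and the convex function $F_q+\frac{\delta q}2\|\cdot\|^2$ has oscillation at most $\frac{\lambda d}2\{\log(1+\kappa)+\frac\kappa{1+\kappa}\}\le\lambda d\log(1+\kappa)$. Apply (c), and (3) with $k=0$. ∎

### 3.2 Sums on the real line

**Theorem 1.** *If $X$ and $Y$ are independent λ-regular real random variables, then $X+Y$ is $(1+4\pi\sqrt{\lambda-1})^2$-regular.*

The constant is $O(\lambda)$, which is the best possible order, and it tends to 1 as $\lambda\to1$. No boundedness is required. The proof shows that the errors in Lemma 1 are summable over scales when we compare slopes.

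*Proof.* Fix $\tau$, and put $p=2/\tau^2$ and $M=4\pi\sqrt{(\lambda-1)p}$. Let $e^{-U}$ and $e^{-V}$ be the densities of $X+p^{-1/2}Z$ and $Y+p^{-1/2}Z$. We first show that
$$
U'(x_1)-U'(x_2)\le M\qquad\text{for }x_1\le x_2.\tag{5}
$$
This is clear if $X$ is constant. Otherwise, let $F_p$ be the potential of $X$. For $b\pm h\in\Omega$, apply Lemma 1(a) and (b) with $q=p/(1+u)$ and $u=\delta ph^2/\lambda$. This gives
$$
F_p(b)-\frac{F_p(b-h)+F_p(b+h)}2\le\frac\lambda2\Big\{\log(1+u)+\frac u{1+u}\Big\}\le\omega(h):=\lambda\log\Big(1+\frac{\delta ph^2}\lambda\Big).
$$
Fix $b_1<b_2$ in $\Omega$. The slope of the chord of $F_p$ over $[b_1,b_1+h]$ exceeds the slope over $[b_1,b_1+2h]$ by at most $\omega(h)/h$. Sum this over $h_j=2^{-j}(b_2-b_1)$ for $j\ge1$. We find that $F_p'(b_1)$ exceeds the slope over $[b_1,b_2]$ by at most
$$
\sum_j\frac{\omega(h_j)}{h_j}\le2\int_0^\infty\frac{\omega(h)}{h^2}\,dh=2\pi\sqrt{\lambda\delta p}=\frac M2 .
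$$
Symmetrically, this slope exceeds $F_p'(b_2)$ by at most $M/2$. By (1) and Lemma 1(c), $U'(x)=F_p'(b(x))$ and $b(x)$ is increasing. This proves (5), and the same holds for $V$.

The density of $X+Y+\tau Z$ is $g=e^{-U}*e^{-V}$. Fix $z$, let $\xi$ have density proportional to $e^{-U(x)-V(z-x)}$, and put $A_1=U'(\xi)$ and $A_2=V'(z-\xi)$. Distributing derivatives between the two factors of the convolution gives
$$
-\frac{g'}g=\mathbb EA_1=\mathbb EA_2,\qquad\frac{g''}g=\mathbb E[A_1A_2]=\mathbb E[A_1^2-U''(\xi)]=\mathbb E[A_2^2-V''(z-\xi)].
$$
Hence $(\log g)''(z)=\operatorname{Cov}(A_1,A_2)$. Since $U'',V''\le p$, we also get $\mathbb E(A_1-A_2)^2\le2p$.

Let $\xi_1\le\xi_2$ be two independent copies of $\xi$ arranged in order. Set $a_1=U'(\xi_2)-U'(\xi_1)$ and $a_2=V'(z-\xi_2)-V'(z-\xi_1)$. By (5), $(a_1+M)(a_2-M)\le0$. Also, $\mathbb E(a_1-a_2)^2=2\operatorname{Var}(A_1-A_2)\le4p$. Therefore
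$$
(\log g)''(z)=\tfrac12\mathbb E[a_1a_2]\le\tfrac12M^2+\tfrac12M\,\mathbb E|a_1-a_2|\le\tfrac12M^2+M\sqrt p .
$$
By (1), $\Lambda_{X+Y}(\tau)=1+\frac2p\sup_z(\log g)''(z)\le(1+M/\sqrt p)^2$. ∎

### 3.3 Failure in two or more dimensions

**Theorem 2.** *Let $d\ge2$ and $\lambda>1$. There are independent λ-regular vectors $X,Y$ in $\mathbb R^d$, with densities and bounded supports, and a constant $c_\lambda>0$, such that*
$$
\Lambda_{X+Y}(\tau)\ge c_\lambda\log(1/\tau)\qquad\text{for all sufficiently small }\tau .
$$

With these endpoints, Assumption 4 of Benton et al. (2024) fails, whatever its constant, as soon as $\alpha_t=\beta_t\ne0$ for some $t$. This includes the linear and trigonometric schedules.

We will detect large posterior variances with the following lemma. It extends the familiar device of tilting two atoms until they have equal mass (see Brigati & Pedrotti, 2024, Proposition 4.1).

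**Lemma 2.** *Let $m$ be a finite measure on $\mathbb R$ with bounded support. Let $J_1,J_2,J_3$ be closed subintervals of $[0,1]$, listed from left to right, such that $J_2$ and both gaps have length at least $\Delta>0$. Suppose that $m(J_1)$ and $m(J_3)$ are positive, that both are at least $e^{-K_0}m(J_2)$, and that one is at least $e^Km(J_2)$, where $K,K_0\ge0$.*

*If $0\le N\le2(\Delta K-K_0)$, then for some $\theta$ the probability measure proportional to $e^{\theta s-Ns^2/2}m(ds)$ has variance at least $\Delta^2/8$.*

*Proof.* Write $m_\theta$ for the unnormalised tilt. By (F4), we can choose $\theta$ so that its mean is the midpoint of $J_2$. Let $s_2$ maximise $\theta s$ on $J_2$, and let $s_1,s_3$ minimise $\theta s$ on $J_1,J_3$. Then $s_2=ws_1+(1-w)s_3$ for some $w\in[\Delta,1-\Delta]$, and
$$
m_\theta(J_1)^w\,m_\theta(J_3)^{1-w}\ge e^{\theta s_2-N/2+\Delta K-K_0}m(J_2)\ge m_\theta(J_2).
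$$
So $J_2$ has probability at most $1/2$. The remaining mass is at distance at least $\Delta/2$ from the mean. ∎

Our densities are built from finite multiplicative cascades, of the kind used by Kahane (1969) to construct singular doubling measures. Let $\varphi$ be the 1-periodic function equal to $0,1,-1,0$ on the four quarters of $[0,1)$. For $\nu\in(0,1)$, put
$$
P_j(y)=\prod_{k=0}^{j-1}\big(1+\nu\varphi(4^ky)\big),\qquad\text{so that}\qquad\int_0^1P_j=1,\quad\int_0^1P_j^2=(1+\nu^2/2)^j .
$$
For $i=1,2$, define $f_i(y)=P_j(4^jy-i)$ on $[i4^{-j},(i+1)4^{-j})$ for each $j\ge1$, and $f_i=1$ elsewhere. Each weight has little effect on the covariance of any log-concave density.

**Lemma 3.** *For each $\lambda>1$ there is $\nu\in(0,1)$ with the following property. For $i=1,2$ and every log-concave probability density $\rho$ on $\mathbb R^2$, the density proportional to $f_i(y)\rho(x,y)$ has covariance at most $\lambda\operatorname{Cov}(\rho)$.*

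The proof is in Appendix A. In a convolution, however, the two cascades can line up, and then the large quantity $\int P_j^2$ appears. A curved boundary lets us turn this into an abrupt change in the density of the sum.

*Proof of Theorem 2.* By appending independent uniform coordinates, we reduce to $d=2$. Take $\nu$ from Lemma 3. Let $X=(S_1,T_1)$ have density proportional to $f_1(y)$ on $\{0\le x\le1,\ |y|\le1\}$. Let $Y=(S_2,-T_2)$, where $(S_2,T_2)$ has density proportional to $f_2(y)$ on $\{y^2\le x\le1\}$. Each tilt of these densities is $f_i$ times a Gaussian of precision $p$ restricted to a convex set. So $X$ and $Y$ are λ-regular by Lemma 3 and (F2).

*Choice of scale.* Put $\Delta=1/176$ and $c_\nu=\Delta\log(1+\nu^2/2)$. Given a small $\tau$, let $j$ be the least positive integer such that, with $z=4^{-j}$,
$$
N:=(11z^2/\tau)^2\le c_\nu j .
$$
As $\tau\to0$ we have $j\sim\log(1/\tau)/\log16$, and minimality gives $N>c_\nu(j-1)/256$. In particular, $\tau\le z^2$ for small $\tau$.

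*The posterior.* Condition on $X+Y+\tau Z=(x,-z)$. The law of $S=S_1+S_2$ is then proportional to $e^{-(s-x)^2/(2\tau^2)}m(s)\,ds$. For $0\le s\le1$,
$$
m(s)=\int(s-y^2)_+\,f_2(y)\,\bar f_1(y-z)\,dy,
$$
where $\bar f_1$ is the convolution of $f_1\mathbf 1_{[-1,1]}$ with the $\mathcal N(0,\tau^2)$ density.

Suppose that $s\le z^2/4$. Only $|y|\le z/2$ contributes, and there $y-z\in[-3z/2,-z/2]$. We have $f_1=1$ on $[-1,0]$ and $\int_0^1f_1=1$. Since $\tau\le z^2$, the Gaussian density at distance $z/2$ tends to zero. Hence $\bar f_1(y-z)\in[1/2,2]$ for small $\tau$. Also, $f_2=1$ on the negative axis and $\int_{-z/2}^{z/2}f_2=z$. It follows that
$$
\tfrac13s^{3/2}\le m(s)\le\tfrac12z^3\qquad(0\le s\le z^2/4).\tag{6}
$$

Next suppose that $10z^2\le s\le11z^2$, and keep only $y\in[2z,3z)$. There $s-y^2\ge z^2$ and $f_1(y-z)=f_2(y)$. On $[z,2z)$ the function $f_1$ is constant on intervals of length $z^2\ge\tau$, so $\bar f_1\ge f_1/3$ on that set. Hence
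$$
m(s)\ge\tfrac13z^2\int_{2z}^{3z}f_2^2=\tfrac13z^3(1+\nu^2/2)^j\qquad(10z^2\le s\le11z^2).\tag{7}
$$

*Conclusion.* Measure $S$ in units of $11z^2$, and apply Lemma 2 to the intervals $[0,z^2/16]$, $[z^2/8,z^2/4]$ and $[10z^2,11z^2]$. By (6) and (7), we may take $K_0=7$ and $K=j\log(1+\nu^2/2)$. For large $j$ we have $N\le c_\nu j\le2(\Delta K-K_0)$. Varying $x$ realises every linear tilt, so
$$
\Lambda_{X+Y}(\tau)\ge N\Delta^2/8\ge c_\lambda\log(1/\tau).\qquad∎
$$

### 3.4 The sharp loss of regularity

**Theorem 3.** *There are universal constants $C_0,c_0,\kappa_0>0$ such that the following holds, with $\kappa$ as in (4).*

(i) *If $X,Y$ are independent λ-regular vectors in $\mathbb R^d$ and $\|Y\|\le r$, then for all $\tau>0$,*
$$
\Lambda_{X+Y}(\tau)\le C_0\,\lambda d\log(2+\kappa).
$$

(ii) *For all $d\ge5$, $\lambda>1$ and $r,\tau>0$ with $\kappa\ge\kappa_0$, there is such a pair, with $Y$ uniform on a segment, for which*
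$$
\Lambda_{X+Y}(\tau)\ge c_0\,\lambda d\log\kappa .
$$

Part (i) shows that the growth in Theorem 2 is the fastest possible. Part (ii) shows that the prefactor does not shrink as $\lambda\to1$. Prékopa's theorem gives $\Lambda_{X+Y}\le1$ when $\lambda=1$, yet $\lambda=1+\tau/r$ already permits the order $d\log(r/\tau)$ for small $\tau$. Unlike the pair in Theorem 2, the pair in (ii) depends on $\tau$, does not have densities, and has $X$ unbounded.

*Proof of Theorem 3(i).* Put
$$
p=3/\tau^2,\qquad q=p/(6+\kappa),\qquad k=\delta q\le p/6 .
$$
Let $X'$ and $Y'$ be obtained from $X$ and $Y$ by adding independent $\mathcal N(0,p^{-1}I_d)$ noises, and let $S=X'+Y'$. Then $S+p^{-1/2}Z$ has the same law as $X+Y+\tau Z$. By (1),
$$
\Lambda_{X+Y}(\tau)-1=3\big(\Lambda_S(p^{-1/2})-1\big).\tag{8}
$$

Let $F_p,G_p$ be the potentials of $X,Y$, and let $U,V$ be the corresponding functions in Lemma 1(c). Define
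$$
U_0(x)=\inf_b\big\{F_q(b)+\tfrac p2\|x-b\|^2\big\},\qquad V_0(y)=\inf_b\big\{G_q(b)+2k\|b\|^2+\tfrac p2\|y-b\|^2\big\}.
$$
The extra quadratic in $V_0$ will offset the negative curvature of $U_0$. It costs little, because $\|b\|\le r$ on the domain of $G_q$. By Lemma 1(b), the oscillations of $U-U_0$ and $V-V_0$ add up to at most
$$
D=\lambda d\log(6+\kappa)+2kr^2\le\lambda d\,\{\log(6+\kappa)+6\}.
$$
By Lemma 1(a), (3) and $k\le p/6$, both $U_0+\frac{3k}5\|\cdot\|^2$ and $V_0-k\|\cdot\|^2$ are convex. Moreover,
$$
-\tfrac{3k}5\|x\|^2+k\|y\|^2+\tfrac p4\|x+y\|^2\ge\tfrac k{10}\|3x+5y\|^2\ge0,
$$
so the quadratic form on the left is convex.

Fix $z$, and let $\mathbb P_0$ be the probability measure with density proportional to
$$
\exp\big\{-U_0(x)-V_0(y)-\tfrac p2\|z-x-y\|^2\big\}.
$$
We have shown that this density is a log-concave function times $e^{-p\|x+y\|^2/4}$. Let $u$ be a unit vector, and let $\xi$ be $u\cdot(x+y)$ centred under $\mathbb P_0$. By (F1) and (F2), $\mathbb E_0e^{p\xi^2/8}\le\sqrt2$.

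The law $\mathbb P$ of $(X',Y')$ given $S+p^{-1/2}Z=z$ has the same form, with $U,V$ in place of $U_0,V_0$. So $\mathbb P\le e^D\mathbb P_0$, and Jensen's inequality gives
$$
\tfrac p8\,\mathbb E\xi^2\le\log\mathbb Ee^{p\xi^2/8}\le D+\tfrac12\log2 .
$$
Thus $\Lambda_S(p^{-1/2})\le8D+3$, and (8) gives $\Lambda_{X+Y}(\tau)\le24D+7$. ∎

For the lower bound we use a distribution concentrated around a thin paraboloid. When $a=0$ below, it is a point chosen at a uniform time on the graph of a Brownian motion. The proof of the lemma is in Appendix B.

**Lemma 4.** *Let $\lambda>1$, let $a$ be an even integer with $0\le a\le\lambda-1$, and let $d\ge3$ and $n=(1+a)(d-2)$. Let $Q\in\mathbb R^{d-2}$ have independent coordinates with density proportional to $v^ae^{-v^2/2}$. Let $T$ be independent of $Q$ and uniform on $[h,1]$, where $0<h<1$. If $\eta^2=8\delta h/n$, then $(T,\eta\sqrt T\,Q)$ is λ-regular.*

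*Proof of Theorem 3(ii).* By scaling, assume that $r=2$. Let $a$ be the largest even integer which is at most $\lambda-1$. Then $1+a\ge\lambda/3$, so $n\ge3$ and $\lambda d/5\le n\le\lambda d$. Choose
$$
h=\tau\sqrt{n/(8\delta)},\qquad\eta^2=8\delta h/n=\tau^2/h,\qquad N=\frac n{48}\log\frac1h .
$$
Since $h^2=n/(2\lambda d\kappa)\le1/\kappa$, we may assume that $h$ is smaller than any given universal constant. Then $\tau\le1$ and $N\tau^2=\frac16\delta h^2\log(1/h)<1$. Define $\phi\in(0,\pi/2)$ by $\sin^2\phi=N\tau^2$, and set
$$
X=(T\sin\phi,\ T\cos\phi,\ \eta\sqrt T\,Q),\qquad Y=(0,\ T',\ 0),
$$
where $T'$ is uniform on $[-2,2]$ and independent of $X$. Then $Y$ is 1-regular, and $X$ is λ-regular by Lemma 4.

Condition on $X+Y+\tau Z=(x,0,0)$. Up to constants, the three blocks contribute the following factors to the likelihood of $T=y$.

- The first contributes $e^{\theta y-Ny^2/2}$, where $\theta$ ranges over $\mathbb R$ as $x$ does.
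- The second contributes $\chi(y)=\mathbb P(|y\cos\phi+\tau Z_2|\le2)\in[1/2,1]$.
- The third contributes $\mathbb Ee^{-\eta^2y\|Q\|^2/(2\tau^2)}=(1+y/h)^{-n/2}$.

Apply Lemma 2 to $m(dy)=\chi(y)(y+h)^{-n/2}dy$ on $[h,1]$, with $J_1=[h,2h]$, $J_2=[1/4,1/2]$, $J_3=[3/4,1]$ and $\Delta=1/8$. We have
$$
m(J_1)\ge\tfrac h2(3h)^{-n/2},\qquad m(J_2)\le\tfrac14\,2^n,\qquad m(J_3)\ge\tfrac18\,2^{-n/2}.
$$
Since $n/2-1\ge n/6$, we may take $K_0=2n$ and $K=\frac n6\log(1/h)-2n$. The condition $N\le2(\Delta K-K_0)$ holds once $\log(1/h)\ge216$.

So, for some $x$, the posterior variance of $T$ is at least $1/512$. The first coordinate of $X+Y$ is $T\sin\phi$, and therefore
$$
\Lambda_{X+Y}(\tau)\ge N/512\ge c_0\lambda d\log\kappa .\qquad∎
$$

## 4 Application to flow matching

By Theorem 2, the error bound of Benton et al. (2024, Theorem 3) does not apply to every pair of regular endpoints. We now prove a version which does. Near either end of the time interval, where the noise is smallest, one summand is also small. For this regime we use an elementary complement to Theorem 3.

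**Lemma 5.** *If $X$ is λ-regular, and $Y$ is independent of $X$ with $\|Y\|\le r$, then $\Lambda_{X+Y}(\tau)\le\lambda+\lambda^2r^2/\tau^2$.*

*Proof.* Let $e(x)=\mathbb E[\tau Z\mid X+\tau Z=x]$. By (1), $e$ is λ-Lipschitz. Given $X+Y+\tau Z=z$ and $Y=y$, the noise $\tau Z$ has mean $e(z-y)$ and covariance at most $\lambda\tau^2I_d$. Since $\|e(z-y)-e(z)\|\le\lambda r$, the law of total variance gives the result. ∎

Define
$$
H(\rho)=\min\{\lambda^2\rho^2,\ C_0\lambda d\log(2+\rho^2)\},\qquad\rho_t=\frac{R\min(|\alpha_t|,|\beta_t|)}{\gamma_t},\qquad B=R\int_0^1\frac{|\dot\alpha_t|+|\dot\beta_t|}{\gamma_t}\,dt .
$$
Let $K_t$ be given by (2) with $\ell_t=\lambda+H(\rho_t)$. Let $\mathcal V$ be the class of fields which are $K_t$-Lipschitz in $x$ for every $t$.

**Theorem 4.** *Suppose that $\pi_0$ and $\pi_1$ are λ-regular and supported in the ball of radius $R$ about the origin, that $\beta_0=\alpha_1=0$, and that $\gamma$ is positive and concave, with extreme values $\gamma_{\min}$ and $\gamma_{\max}$. Then $v^X\in\mathcal V$, and every ε-accurate $\hat v\in\mathcal V$ satisfies*
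$$
W_2(\hat\pi_1,\tilde\pi_1)\le\varepsilon\Big(\frac{\gamma_{\max}}{\gamma_{\min}}\Big)^{2\lambda}\exp\Big\{\lambda^{1/2}B+2\lambda B\sqrt{H(B)}\Big\}.
$$

*Proof.* Apply Theorem 3(i) and Lemma 5, taking as $Y$ the summand with the smaller coefficient. Since $\kappa\le\rho_t^2$, we get $\Lambda_{\alpha_tX_0+\beta_tX_1}(\gamma_t)\le\ell_t$. So $v^X\in\mathcal V$ by Proposition 1(ii).

Let $t_*$ maximise $\gamma$. On $[0,t_*]$ the function $\gamma$ is nondecreasing and $|\beta_t|\le\int_0^t|\dot\beta_s|\,ds$. Hence $\rho_t\le B$ there, and Fubini's theorem gives
$$
\int_0^{t_*}\rho_t\frac{\dot\gamma_t}{\gamma_t}\,dt\le R\int_0^{t_*}|\dot\beta_s|\int_s^{t_*}\frac{\dot\gamma_t}{\gamma_t^2}\,dt\,ds\le R\int_0^{t_*}\frac{|\dot\beta_s|}{\gamma_s}\,ds .
$$
The same argument applies on $[t_*,1]$ with $\alpha$ in place of $\beta$. Thus $\rho_t\le B$ everywhere and $\int_0^1\rho_t|\dot\gamma_t|/\gamma_t\,dt\le B$.

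It follows that $H(\rho_t)\le\lambda\rho_t\sqrt{H(B)}$ and $\ell_t^{1/2}\le\lambda^{1/2}+\sqrt{H(B)}$. Therefore
$$
\int_0^1K_t\,dt\le2\lambda\log\frac{\gamma_{\max}}{\gamma_{\min}}+\lambda^{1/2}B+(\lambda+1)B\sqrt{H(B)},
$$
and Proposition 1(i) completes the proof. ∎

Without the last term in the exponential, this is the bound that Benton et al. (2024) obtain when all interpolants are λ-regular. The extra factor is at most $e^{2\lambda^2B^2}$ in every dimension. For example, take $\alpha_t=1-t$, $\beta_t=t$ and their suggested noise $\gamma_t=2R\sqrt{(s+t)(1+s-t)}$. Then $B\le\pi$ for every $s>0$, so only a constant depending on λ changes. For large $B$, Theorem 3 reduces the extra exponent from order $B^2$ to order $B\sqrt{d\log B}$, at fixed λ.

## 5 Conclusion

Sums of independent λ-regular vectors in $\mathbb R^d$ are always regular precisely when $\lambda=1$ or $d=1$. In all other cases, the regularity constant of a sum of bounded vectors can grow like $\log(1/\tau)$, and no faster. This growth does not change the exponents in the flow matching error bound, so the hypothesis on the interpolants can be replaced by a hypothesis on the two data distributions.

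Two quantitative points remain open. For $d\in\{2,3,4\}$ we have found the order in $\tau$, but not the sharp dependence on λ. For $d\ge5$, we have not determined whether a single compactly supported pair can attain the full prefactor $\lambda d$ as $\tau\to0$.

## A Proof of Lemma 3

Write $f=f_i$ and $\Gamma=(1+\nu)/(1-\nu)$.

*Averages over 4-adic intervals.* Take any 4-adic interval. The averages of $f$ over its four children, divided by the average over the interval, are $(1,1,1,1)$ or $(1,1+\nu,1-\nu,1)$. Inside a cascade interval this follows from the definition of $P_j$. Every other 4-adic interval, and each of its children, has average 1.

In particular, an outer child has the same average as its parent. Given two adjacent 4-adic intervals of equal length, we may therefore replace them by their parents, without changing their averages, until they are siblings. If this never happens, they meet at 0 and both have average 1. Hence the averages over adjacent 4-adic intervals of equal length differ by a factor of at most $\Gamma$.

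*Normalisation.* Let $y_0$ and $\sigma^2$ be the mean and variance of $y$ under $\rho$. Replace $y$ by $(y-y_0)/\sigma$, and replace $x$ by the standardised residual of its linear regression on $y$. After this affine change, $\rho$ has mean zero and identity covariance. The weight becomes $\tilde f(y)=f(y_0+\sigma y)/\bar f$. Here we choose the constant $\bar f$ to be the average of $f$ over the 4-adic interval which contains $y_0$ and has length in $(\sigma/4,\sigma]$.

Let $L\ge1$ and let $k\ge0$ be an integer. In the new coordinates, each interval of that generation which meets $[-L,L]$ is at most $5L$ steps from the one containing 0. So, on its descendants $k$ generations down, $\tilde f$ has average between $\Gamma^{-5L-k}$ and $\Gamma^{5L+k}$. Any interval $J\subseteq[-L,L]$ is a union of such descendants and at most two pieces of them. Thus
$$
\Big|\int_J(\tilde f-1)\Big|\le E_k(\nu,L):=2L(\Gamma^{5L+k}-1)+2\cdot4^{-k}\,\Gamma^{5L+k}.\tag{9}
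$$

*Moments.* Let $u$ be a unit vector, and let $g$ be one of the functions $1$, $(u\cdot(x,y))_+^2$ and $(u\cdot(x,y))_-^2$. Each is log-concave. By (F1) and (F3), $\psi(y)=\int g\rho\,dx$ is log-concave and bounded by $Ce^{-c|y|}$. For $0<s<C$, the set $\{\psi>s\}$ is therefore an interval contained in $[-L_s,L_s]$, where $L_s=1+c^{-1}\log(C/s)$. Integrating (9) over these level sets gives
$$
\Big|\int g\,(\tilde f-1)\,\rho\Big|\le\int_0^CE_k(\nu,L_s)\,ds .
$$
The right side does not depend on $\rho$ or $u$. It is finite for small $\nu$, and by dominated convergence it tends to $2C4^{-k}$ as $\nu\to0$. Since $k$ is arbitrary, both $\int\tilde f\rho$ and $\int(u\cdot(x,y))^2\tilde f\rho$ tend to 1 uniformly in $\rho$ and $u$. The variance of the reweighted density in direction $u$ is at most the second integral divided by the first. This is at most λ for small $\nu$. ∎

## B Proof of Lemma 4

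*The Laplace transform of $Q_1$.* For $u\ge0$, define $\psi(u)=2\log\mathbb Ee^{\sqrt u\,Q_1}$. A Gaussian shift gives
$$
\mathbb Ee^{\theta Q_1}=e^{\theta^2/2}\,\frac{\mathbb E(\theta+Z_1)^a}{\mathbb EZ_1^a}.
$$
The polynomial $\mathbb E(\theta+iZ_1)^a$ is the Hermite polynomial of even degree $a$, whose zeros $\pm\zeta_1,\dots,\pm\zeta_{a/2}$ are real and nonzero. Hence
$$
\psi(u)=u+2\sum_j\log(1+u/\zeta_j^2).
$$
This use of the zeros is in the spirit of Newman (1975). Since $\psi'(0)=\mathbb EQ_1^2=1+a\le\lambda$, differentiation gives
$$
\psi''\le0,\qquad0\le\psi'+u\psi''\le\psi'\le\lambda .\tag{10}
$$

*Conditioning on the first coordinate.* The vector $(T,\eta\sqrt T\,Q)$ has density proportional to
$$
y^{-n/2}\,e^{-\|w\|^2/(2\eta^2y)}\prod_iw_i^a,\qquad h\le y\le1,\quad w\in\mathbb R^{d-2}.
$$
Tilt it by $\exp\{\theta_0y+\theta\cdot w-p(y^2+\|w\|^2)/2\}$. Define the following functions of $y$:
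$$
D=1+p\eta^2y,\qquad s=\eta^2y/D,\qquad u_i=\theta_i^2s .
$$
They satisfy
$$
s''=-2pD(s')^2,\qquad s+\frac1{pD}=\frac1p,\qquad D^2\ge4p\eta^2y .\tag{11}
$$
Given $y$, the coordinates $w_i$ are independent, with normalising constants proportional to $s^{(1+a)/2}e^{\psi(u_i)/2}$. Differentiating in $\theta_i$ and using (10), we get
$$
M_i(y):=\mathbb E[w_i\mid y]=\theta_is\,\psi'(u_i),\qquad\operatorname{Var}(w_i\mid y)=s\{\psi'(u_i)+2u_i\psi''(u_i)\}\le\lambda s .
$$
Also $M_i'=\theta_is'\{\psi'(u_i)+u_i\psi''(u_i)\}$, so (10) gives
$$
\|M'\|^2\le\lambda(s')^2\sum_i\theta_i^2\psi'(u_i).\tag{12}
$$

*The marginal of $y$.* This has density proportional to $e^{-\Phi}$ on $[h,1]$, where
$$
\Phi(y)=-\theta_0y+\frac p2y^2+\frac n2\log D-\frac12\sum_i\psi(u_i).
$$
By (11) and the choice of $\eta$,
$$
-\frac n2(\log D)''=\frac{np^2\eta^4}{2D^2}\le\frac{np\eta^2}{8y}\le\delta p .
$$
Using $\psi''\le0$, then (11) and (12), we obtain
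$$
\Phi''\ge(1-\delta)p+pD(s')^2\sum_i\theta_i^2\psi'(u_i)\ge\frac p\lambda\big(1+D\|M'\|^2\big).
$$

*Total variance.* Let $(e_0,e)\in\mathbb R\times\mathbb R^{d-2}$ be a unit vector. By Cauchy–Schwarz,
$$
(e_0+e\cdot M')^2\le\big(e_0^2+\|e\|^2/D\big)\big(1+D\|M'\|^2\big).
$$
The law of total variance, (F2) and (11) now give
$$
\operatorname{Var}(e_0y+e\cdot w)\le\lambda\|e\|^2\,\mathbb Es+\mathbb E\frac{(e_0+e\cdot M')^2}{\Phi''}\le\frac\lambda pe_0^2+\lambda\|e\|^2\,\mathbb E\Big[s+\frac1{pD}\Big]=\frac\lambda p .
$$
This holds for every tilt, so the vector is λ-regular. ∎
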